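# Backward Induction Has the Optimal Exponent in Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract—** With $k$ independent alternatives, $s$ possible outcomes per replication, discrete priors and a budget of $T$ replications, the Bellman equation of Bayesian ranking and selection can be solved by backward induction over $O(T^{sk})$ states. We show that this exponent is asymptotically optimal. Under the Strong Exponential Time Hypothesis, for every $s\ge2$ and $\varepsilon>0$, it cannot be lowered to $(s-\varepsilon)k$ for large $k$. This holds for computing the optimal probability of correct selection and for computing only the first optimal allocation. When $k$ is part of the input, approximating the optimal probability to inverse-polynomial accuracy is PSPACE-hard, even for Bernoulli alternatives. Hence no value function approximation of polynomial size guarantees such accuracy unless the polynomial hierarchy collapses.

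**Index Terms—** simulation, ranking and selection, Bellman equation, computational complexity, value function approximation.

## I. Introduction

This paper concerns the computational cost of optimal sampling in ranking and selection (R&S), where a limited number of replications is used to identify the alternative with the largest mean [Bechhofer et al., 1995]. Most Bayesian procedures optimize a static or myopic surrogate [Chen et al., 2000], [Frazier et al., 2008]. [Peng et al., 2018] instead derived the Bellman equation for the probability of correct selection (PCS). For independent discrete sampling distributions, they showed that its state space is polynomial in the budget, with an exponent proportional to the number of alternatives times the number of outcomes. They then turned to value function approximation (VFA).

A state count, however, measures only one algorithm. The discounted multi-armed bandit also has a product state space, yet independence allows it to be solved one arm at a time [Gittins, 1979]. We ask how much independence can save in R&S.

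The closest earlier result is due to [Madani et al., 2004]. For independent Bernoulli alternatives and expected opportunity cost, they proved NP-hardness by encoding a knapsack problem in unequal sampling costs. They left unit costs open; see [Guha, 2026] for recent approximation algorithms in that case. Pandora's problem with nonobligatory inspection, which also has unequal costs, is NP-hard [Fu et al., 2023]. Stronger hardness is known for general partially observed control [Papadimitriou and Tsitsiklis, 1987] and for observing dependent variables [Krause and Guestrin, 2009]. We know of no published computational lower bound for the PCS with independent alternatives and unit costs, or of one that determines the exponent for a fixed number of alternatives.

Our main result, Theorem 1, shows that under the Strong Exponential Time Hypothesis (SETH) the best exponent of $T$ is $(s-o(1))k$ as $k\to\infty$. The upper bound on the state count in [Peng et al., 2018] therefore describes the problem itself. Theorem 1 concerns exact computation. Theorem 2 shows that, when $k$ grows, the problem remains PSPACE-hard at inverse-polynomial accuracy.

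Both proofs exploit the fact that the PCS multiplies the posterior distribution functions of different alternatives. Comparing two selections gives a signed combination of such products, and polynomial extrapolation lets us prescribe that combination.

Section II formulates the problem. Section III reduces signed testing problems to R&S. Section IV proves the optimality of the exponent, Section V treats approximation, and Section VI concludes.

## II. Problem Formulation

Alternative $i\in\{1,\ldots,k\}$ has known outcomes $y_{i,0},\ldots,y_{i,s-1}$, an unknown probability vector $\theta_i$, and mean $\mu_i=\sum_o y_{i,o}\theta_{i,o}$. The $\theta_i$ have independent, finitely supported priors. Given the parameters, all replications are independent.

A policy allocates $T$ replications sequentially and then selects an alternative. The selection is correct if it attains $\max_i\mu_i$. Let $V^*$ be the largest PCS. Randomized policies are mixtures of deterministic ones, so policies are deterministic unless stated otherwise. An instance $I$, of length $|I|$, lists the outcomes and priors as binary rationals and $T$ in unary.

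*Bellman Equation:*

Let $c_{i,o}$ count the appearances of outcome $o$ of alternative $i$ in a history $h$. Write $c=c(h)$, $|c|=\sum_{i,o}c_{i,o}$ and $\theta_i^{c_i}=\prod_o\theta_{i,o}^{c_{i,o}}$. Suppose $h$ is consistent with a policy and $E$ is an event determined by the parameters. The joint probability of $h$ and $E$ is
$$\nu(c;E)=\mathbb E\Big[\mathbf 1_E\prod_i\theta_i^{c_i}\Big].$$
In unnormalized form, the Bellman equation reads $V^*=J(0)$, where
$$J(c)=\begin{cases}\max_i\nu(c;\{i\text{ is best}\}),&|c|=T,\\ \max_i\sum_oJ(c+e_{i,o}),&|c|<T,\end{cases}$$
and $e_{i,o}$ is a unit vector. Independence makes each terminal value computable in polynomial time, and all values have a common denominator of polynomial length. There are $\binom{T+sk}{sk}$ states, so backward induction takes time
$$(T+1)^{sk}\,|I|^{O(1)},\tag{1}$$
where the exponent of $|I|$ is an absolute constant. Depth-first evaluation uses polynomial space.

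*Complexity Assumption:*

We use SETH [Impagliazzo and Paturi, 2001] in the following form, which is equivalent to the usual one by the sparsification lemma [Impagliazzo et al., 2001]. For every $\gamma>0$ there are $q$ and $d$ such that satisfiability of formulas with $N$ variables, at most $dN$ clauses, and at most $q$ literals per clause cannot be decided in time $O(2^{(1-\gamma)N})$.

## III. R&S as Signed Testing

Section III-A turns a signed payoff into a PCS. Section III-B shows that independent priors can realize any sum of product payoffs.

### A. Two Finalists

Fix $n$ alternatives, called *sources*. Fix $L$ distinct positive rational thresholds $\tau_\ell$, none of which is a possible source mean. Let $E_\ell$ be the event that all source means are below $\tau_\ell$. The thresholds are *admissible* if
$$P\Big(\bigcap_\ell E_\ell\,\Big|\,h\Big)\ge\frac23$$
for every possible history $h$ of at most $T$ source replications.

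A *test* $D$ adaptively takes $T$ source replications and returns a sign, also written $D\in\{-1,1\}$. For rational weights $w_\ell$, put $W=1+\max_\ell|w_\ell|$ and
$$U(D)=\mathbb E\Big[D\sum_\ell w_\ell\mathbf 1_{E_\ell}\Big],\qquad V(D)=v_0+\frac{U(D)}{2LW},\tag{2}$$
where $v_0=\frac1{2L}\sum_\ell P(E_\ell)$.

**Lemma 1.** *For admissible thresholds, one can compute in polynomial time independent priors for the means of two further alternatives, the finalists, as follows. Their possible means are positive, are at most $\max_\ell\tau_\ell$, and exceed every possible source mean below $\min_\ell\tau_\ell$.*

*Suppose each finalist replication equals a fixed value with probability at least $1-\delta$, whatever the finalist's mean. Suppose any remaining alternatives always return zero. Then:*

*(i) Every test $D$ yields a policy with PCS $V(D)$.*

*(ii) Every policy has PCS at most $V(D)+T\delta$ for some test $D$. If the policy begins with a source, $D$ begins with the same source. Otherwise $D$ can begin with any prescribed source.*

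*Proof:* Choose a rational $\kappa>0$ such that the intervals $[\tau_\ell-2\kappa,\tau_\ell]$ are disjoint, lie in $(0,\infty)$, and contain no possible source mean. Assign the point $\tau_\ell$ to finalist $+$ with mass $(1+w_\ell/W)/(2L)$. Assign $\tau_\ell-\kappa$ to finalist $-$ with mass $(1-w_\ell/W)/(2L)$.

List the points in increasing order, with masses $\pi_1,\ldots,\pi_{2L}$, and let $\Pi_t=\pi_1+\cdots+\pi_t$. Activate point $t$ independently with probability $\pi_t/\Pi_t$. A finalist's mean is its highest active point, or $\min_\ell\tau_\ell-2\kappa$ if it has none. The two means are independent. Since $\Pi_{2L}=1$, point $t$ is the highest active point with probability
$$\frac{\pi_t}{\Pi_t}\prod_{t'>t}\frac{\Pi_{t'-1}}{\Pi_{t'}}=\pi_t .$$
Given the source parameters and replications, finalist $\pm$ is therefore best with probability
$$\frac1{2L}\sum_\ell(1\pm w_\ell/W)\mathbf 1_{E_\ell}.$$
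Selecting finalist $D$ proves (i).

For (ii), answer every request for a non-source replication with its fixed value. This changes the PCS by at most $T\delta$, and the modified policy depends only on its source history $h$. On $\bigcap_\ell E_\ell$ a finalist is strictly best. Hence, given $h$, any non-finalist is best with probability at most $1/3$, while some finalist is best with probability at least $1/3$. We may therefore always select a finalist without loss. Spending each skipped replication on the prescribed source, and ignoring its outcome, gives the required test. ∎

**Remark.** The activation probabilities are the classical construction of independent competing risks with a prescribed winner and winning value [Tsiatis, 1975].

### B. Prescribing the Payoff

Let $\mathcal P$ be the space of polynomials of degree at most $T$ on the hyperplane $\{\theta\in\mathbb R^s:\sum_o\theta_o=1\}$. The monomials $\theta^b$ with $|b|=T$ form a basis, and we specify linear functionals on $\mathcal P$ by their values on it.

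For a finite set $\Lambda$ of positive integers, define
$$\lambda_\ell=\prod_{\ell'\in\Lambda\setminus\{\ell\}}\frac{\ell'}{\ell'-\ell},\qquad\ell\in\Lambda.\tag{3}$$
By Lagrange's formula, $\sum_{\ell\in\Lambda}\lambda_\ell Q(\ell)=Q(0)$ for every polynomial $Q$ of degree less than $|\Lambda|$.

**Lemma 2.** *Let $\mathcal L_{\omega,j}$, for $1\le\omega\le M$ and $1\le j\le n$, be rational linear functionals on $\mathcal P$. One can construct $n$ independent sources with outcomes $0,\ldots,s-1$, admissible thresholds in $(0,s)$, and weights such that*
$$\sum_\ell w_\ell\,\nu(c;E_\ell)=\sum_{\omega=1}^M\prod_{j=1}^n\mathcal L_{\omega,j}(\theta^{c_j})\qquad\text{whenever }|c|\le T.\tag{4}$$
*The construction takes time polynomial in $n$, $M$, $(T+1)^s$ and the length of the data.*

*Proof:* Set
$$L=M(T+n+1),\quad L_0=18nL,\quad H=s^2T,\quad\alpha=\frac1{4sTH(L_0+L+1)}.$$
For $1\le\ell\le L_0+L$, let the block $Z_\ell$ consist of the points
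$$\theta_1=\tfrac1s+\alpha(\ell H+z_1),\qquad\theta_o=\tfrac1s+\alpha z_o\ \ (o\ge2),\qquad\theta_0=1-\sum_{o\ge1}\theta_o,$$
where $z\in\{0,\ldots,T\}^{s-1}$. Every coordinate satisfies $|s\theta_o-1|\le1/(4T)$. Thus the likelihoods of any two of these points differ by a factor of at most 2 over $T$ replications.

The mean at such a point is $(s-1)/2+\alpha(\ell H+\sum_o oz_o)$, and $0\le\sum_ooz_o<H/2$. Hence
$$\tau_\ell=(s-1)/2+\alpha H(\ell+1/2)$$
separates the means in $Z_1,\ldots,Z_\ell$ from those in later blocks. We use the $L$ thresholds with $L_0<\ell\le L_0+L$. Partition these indices into $M$ sets $\Lambda_\omega$ of size $T+n+1$.

Put $\mathcal M_{\ell,j}=\mathcal L_{\omega,j}$ for $\ell\in\Lambda_\omega$, and $\mathcal M_{\ell,j}=0$ for $0\le\ell\le L_0$. Each block is a product grid with $T+1$ values per free coordinate, so an element of $\mathcal P$ is determined by its values on any one block. Solving linear systems therefore gives rationals $\phi_j(\theta)$ with
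$$\sum_{\theta\in Z_\ell}\phi_j(\theta)F(\theta)=(\mathcal M_{\ell,j}-\mathcal M_{\ell-1,j})(F),\qquad F\in\mathcal P.$$
Let $\eta=1/(2+2\max_{j,\theta}|\phi_j(\theta)|)$. The prior of source $j$ gives each grid point mass $(1+\eta\phi_j(\theta))/A_j$, where $A_j$ is the normalizing constant.

The unnormalized masses lie in $[1/2,3/2]$. A source thus lies beyond block $L_0$ with prior probability at most $3L/L_0=1/(6n)$, and with posterior probability at most $1/(3n)$. This proves admissibility.

For $|b|\le T$, define
$$Q_b(\ell)=\sum_{\ell'=1}^{\ell}\ \sum_{\theta\in Z_{\ell'}}\theta^b.$$
The inner sum is a polynomial in $\ell'$ of degree at most $|b|$. So $Q_b$ is a polynomial of degree at most $|b|+1$, and $Q_b(0)=0$. Independence and telescoping give, for $\ell\in\Lambda_\omega$,
$$\nu(c;E_\ell)\prod_jA_j=\prod_j\big[Q_{c_j}(\ell)+\eta\,\mathcal L_{\omega,j}(\theta^{c_j})\big].$$
The right side is a polynomial in $\ell$ of degree at most $T+n$. Its value at zero is $\eta^n\prod_j\mathcal L_{\omega,j}(\theta^{c_j})$. Take $w_\ell=\lambda_\ell\eta^{-n}\prod_jA_j$, with $\lambda_\ell$ given by (3) on $\Lambda_\omega$. This proves (4). The construction consists of solving linear systems and forming sums and products, all of the stated polynomial size. ∎

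**Remark.** Interpolation is a standard tool in counting reductions [Valiant, 1979]. Here it takes place inside a single instance, and (4) holds for every history at once. That is why it survives maximization over adaptive policies.

## IV. Lower Bound for a Fixed Number of Alternatives

Section IV-A embeds a search over count vectors in R&S. Section IV-B shows that this search needs essentially all $sk$ counts.

### A. Forbidden Count Vectors

A *box* specifies, for each source $j$, one outcome $o_j$ and one bound $u_j\in\{0,\ldots,T\}$. It contains the count vectors with $c_{j,o_j}\le u_j$ for every $j$. The bound $u_j=T$ imposes no restriction.

Given a family $\Omega$ of boxes, a vector with $|c|=T$ is *free* if it lies in none of them. Let $\mathcal A$ be a rule that adaptively allocates $T$ replications to sources. Write $F(\mathcal A)$ for the number of its histories that end at free vectors.

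**Lemma 3.** *In time polynomial in $n$, $|\Omega|$ and $(T+1)^s$, one can construct an instance with $n$ sources and two finalists, and rationals $v$ and $\Delta>0$, such that:*

*(i) For every $\mathcal A$, some policy has PCS $v+\Delta F(\mathcal A)$.*

*(ii) Every policy has PCS at most $v+\Delta(F(\mathcal A)+1/2)$ for some $\mathcal A$, whose first allocation can be chosen as in Lemma 1(ii).*

*Both statements remain true after adding alternatives that always return zero.*

*Proof:* Define $\mathcal L^{o,u}(\theta^b)=\mathbf 1\{b_o\le u\}$ for $|b|=T$. For $|a|\le T$, expand
$$\theta^a=\theta^a\Big(\sum_o\theta_o\Big)^{T-|a|}.$$
Exactly the basis monomials with $b\ge a$ appear, with positive integer coefficients summing to $s^{T-|a|}$. Hence $\mathcal L^{o,u}(\theta^a)$ is a nonnegative integer. Since $s\ge2$, it is positive exactly when $a_o\le u$. Also, $\mathcal L^{o,T}(\theta^a)=s^{T-|a|}$.

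Apply Lemma 2, absorbing scalar factors into the first source's functionals, to realize
$$G(c)=s^{-(n-1)T}\prod_j\mathcal L^{0,T}(\theta^{c_j})-\sum_{\omega\in\Omega}\prod_j\mathcal L^{o_j(\omega),u_j(\omega)}(\theta^{c_j}).$$
When $|c|=T$, the first term is 1. Thus $G(c)=1$ for free vectors, and $G(c)\le0$ for all others with $|c|=T$.

Sum over the histories of a test $D$. Since $\sum_hG(c(h))=\sum_\ell w_\ell P(E_\ell)$,
$$U(D)=\sum_hD(h)G(c(h))=-\sum_\ell w_\ell P(E_\ell)+2\sum_{h:\,D(h)=1}G(c(h)).$$
For a given allocation rule $\mathcal A$, the largest value of the last sum is $F(\mathcal A)$. Set
$$\Delta=\frac1{LW},\qquad v=v_0-\frac\Delta2\sum_\ell w_\ell P(E_\ell),\qquad\delta=\frac\Delta{2T}.$$
Let a finalist with mean $\mu$ return $Y=s/\delta$ with probability $\mu/Y\le\delta$, and zero otherwise. Lemma 1 gives both claims. ∎

**Remark.** After normalization, $\mathcal L^{o,u}$ describes an exchangeable sequence of length $T$. Representing such sequences as signed mixtures of i.i.d. sequences is classical [Kerns and Székely, 2006].

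### B. Optimality of the Exponent

**Theorem 1.** *Assume SETH. Fix $s\ge2$, $0<\varepsilon<1$ and $C\ge0$. For every sufficiently large $k$, neither $V^*$ nor an optimal first allocation can be computed in time*
$$O\big(T^{(s-\varepsilon)k}\,|I|^C\big)$$
*on all instances with $k$ independent alternatives and $s$ outcomes. This holds even if all but two alternatives have outcomes $0,\ldots,s-1$, and the other two take only the values $0$ and $Y$, for a number $Y$ given in the input.*

*Proof:* Choose an integer $g\ge2$ so large that
$$\frac{(s-\varepsilon)g}{s(g-1)}=1-2\gamma\quad\text{with }\gamma>0.\tag{5}$$
Let $q,d$ be supplied by SETH for this $\gamma$. Fix a large $k$, put $m=\lfloor(k-3)/g\rfloor$, and suppose that one of the two algorithms exists. We use it to decide a formula with $N$ variables and at most $dN$ clauses of width at most $q$.

*Step 1: Registers.* There are $m$ teams of $g$ sources, and one more source called the *decoy*. We add the two finalists, and enough alternatives returning zero to bring the total to $k$.

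A *register* is the vector of the $g$ counts of one outcome within one team. There are $ms$ registers. Put
$$p=\Big\lceil\frac N{ms(g-1)}\Big\rceil,\qquad B=g2^p,\qquad T=msB.$$
A register is *full* if its entries sum to $B$. A full register encodes $(g-1)p$ bits, namely its first $g-1$ entries modulo $2^p$. Every string of that length has a full encoding whose last entry is positive. Split the variables into $ms$ groups of size at most $(g-1)p$, one for each register.

*Step 2: Removing conflicts.* A box can restrict only one outcome of each source. Call a clause *conflicting* if it uses two different registers of one team.

Under a uniformly random bijection from groups to registers, two distinct groups share a team with probability $(s-1)/(ms-1)\le1/m$. Some bijection therefore has at most $dq^2N/m$ conflicting clauses. We find it by trying all $(ms)!$ bijections, a number independent of $N$.

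Enumerate all assignments to the variables in the conflicting clauses. Simplify the formula under each, and discard those that falsify a clause. This leaves at most $2^{dq^3N/m}$ formulas without conflicts. The original formula is satisfiable exactly when one of them is. Fix one of them, $\varphi$.

*Step 3: Boxes.* Every box requires that the decoy's count of outcome 1 be at most $T-1$. The other restrictions are of two kinds, with vector inequalities read coordinatewise.

- For each register and each nonnegative integer vector $u$ with sum $B-1$, one box requires that register to be at most $u$.
- For each clause, and each choice of full values for its registers that falsifies it, one box requires those registers to be at most those values.

The second kind is a valid box because $\varphi$ has no conflicts.

Let $c^\circ$ be the vector in which all $T$ replications go to the decoy and return outcome 1. It is free. Any other free vector must avoid the first kind of box, so each register has sum at least $B$. Since $T=msB$, all registers are full and the decoy is unsampled.

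A full vector is bounded by another full vector only when they are equal. Hence the free vectors other than $c^\circ$ are exactly the full encodings of satisfying assignments of $\varphi$.

*Step 4: Reading the answer.* Apply Lemma 3, and call $(\mathrm{PCS}-v)/\Delta$ the *score* of a policy.

Suppose $\varphi$ is unsatisfiable. Only one history ends at a free vector, and always sampling the decoy reaches it. The optimal score therefore lies in $[1,3/2]$. For a policy that does not begin with the decoy, Lemma 3(ii) supplies a rule that begins with a team source. That rule has $F(\mathcal A)=0$, so the score is at most $1/2$. Thus the decoy is the only optimal first allocation.

Suppose $\varphi$ is satisfiable. Encode a satisfying assignment by a vector $c$ in which every register has a positive last entry. Let $\mathcal A$ take $|c_j|$ replications from each source $j$, in a fixed order. In $c$, the last source of each team has positive counts of all $s\ge2$ outcomes. At least two histories therefore end at $c$, and the optimal score is at least 2. A rule that begins with the decoy can reach no free vector except $c^\circ$. So a policy that begins there has score at most $3/2$ and is not optimal.

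Either $V^*$ or an optimal first allocation thus decides $\varphi$.

*Step 5: Running time.* All parameters except $N$ are fixed, so $T=O(B)$ and $N=O(\log B)$. The number of boxes is at most
$$ms(B+1)^g+dN(B+1)^{gq}=O(B^{gq+1}).$$
By Lemma 3, the construction time and $|I|$ are $O(B^{C_0})$. The exponent $C_0$ depends only on $s,g,q$, although the implied constant depends on $k$.

Since $B\le2g\,2^{N/(ms(g-1))}$, the total time over all simplified formulas is $O(2^{\zeta_kN})$, where
$$\zeta_k=\frac{dq^3}m+\frac{(s-\varepsilon)k+(C+2)C_0}{ms(g-1)}.$$
As $k\to\infty$, we have $k/m\to g$, so $\zeta_k\to1-2\gamma$ by (5). For every sufficiently large $k$, this contradicts SETH. ∎

**Remark.** Together with (1), the theorem determines the exponent up to a factor $1-o(1)$ for each $s$. The proof also allows $C=o(k)$. Packing variables into groups is a standard SETH technique [Pătraşcu and Williams, 2010]. Step 2 lets all $s$ counts of an alternative carry information, although the alternative has only $s-1$ free parameters. The gap $\Delta$ is exponentially small, which is why Theorem 1 is stated for exact computation.

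## V. Approximation for Bernoulli Distributions

We now let $k$ grow and require every outcome to be 0 or 1. Section V-A gives a hard decision-tree problem, Section V-B embeds it in R&S with only a polynomial loss of accuracy, and Section V-C draws the consequence for VFA.

### A. A Decision-Tree Problem

Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $1/2$ [Shamir, 1992]. Let the prover finish by supplying the gate values of the verifier's final computation, and insert dummy moves and coins as needed. This maps an input, in polynomial time, to a 3-CNF formula $\varphi$ in Boolean moves $p_1,\ldots,p_m$ and coins $r_1,\ldots,r_m$.

A strategy chooses $p_i$ as a function of $r_1,\ldots,r_{i-1}$. For a yes-input, some strategy satisfies $\varphi$ for every $r$. For a no-input, every strategy satisfies it for at most half of the vectors $r$. Put $\beta=1/(2m+2)$.

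**Lemma 4.** *From $\varphi$ one can compute in polynomial time a product distribution on $x\in\{0,1\}^{6m}$, a rational $\Gamma$, and a multilinear polynomial $f$ of degree at most 5 with polynomially bounded coefficients, such that the following holds. Let $F^*$ be the maximum of $\mathbb E[D(x)f(x)]$ over $\pm1$-valued decision trees of depth at most $3m$. Then $F^*\ge\Gamma-\beta/2$ for yes-inputs, and $F^*\le\Gamma-3\beta/2$ for no-inputs.*

*Proof:* For each $i\le m$, the bits are a coin $r_i$, two *move flags* $z_{i,0},z_{i,1}$, and three *check flags* $u_{i,0},u_{i,1},u_{i,2}$. Write $(S,r)$ for the input with coins $r$ in which exactly the flags in $S$ equal 1. Trees may be assumed never to read a bit twice.

Stage $i$ has the *core* $K_i=\{z_{i,0},z_{i,1}\}$ and the *pool*
$$\{u_{j,r_j}:j<i\}\ \cup\ \{u_{j,0},u_{j,1}:j\ge i\}\ \cup\ \{u_{j,2}:j>i\}.$$
A clause $\psi$ has the core $K_\psi=\{z_{i,b}:p_i=b\text{ is a literal of }\psi\}$ and the pool $\{u_{j,r_j}:j\le m\}$. This pool is contained in every stage pool. We impose these requirements on a tree:

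1. Return $-1$ on $(\emptyset,r)$.
2. Return $+1$ on $(K_i,r)$. Return $+1$ on $(K_\psi,r)$ if all coin literals of $\psi$ are false.
3. For each stage or clause with core $K$, and each check flag $u$, return $-1$ on $(K\cup\{u\},r)$ if $u$ belongs to its pool.

Each of these $M$ requirements consists of a flag set $S_\omega$, a conjunction $\chi_\omega$ of coin literals, and a sign $\sigma_\omega$. It involves at most five bits, and $M$ is polynomial.

*Yes-inputs.* Follow the winning strategy. At stage $i$, read $z_{i,p_i}$. If it is 0, read $r_i$ and continue, returning $-1$ after stage $m$. If it is 1, read the pool of stage $i$ and return $+1$ exactly when the whole pool is zero. The latter branch has length
$$(2i-1)+(i-1)+2(m-i+1)+(m-i)=3m.$$
The first requirement holds. The second holds because the strategy meets every stage core, and meets $K_\psi$ whenever the coins do not satisfy $\psi$. For the third, the tree either meets no core flag or finds $u$ in the pool it reads. So no requirement is ever violated.

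*No-inputs.* Fix a tree of depth at most $3m$. Call $r$ *good* if no requirement is violated at $r$ or at any vector differing from it in one coin. Fix a good $r$.

The run on $(K_i,r)$ must read its entire pool, since switching on an unread pool flag would violate the third requirement. For each $j<i$, it must also read $r_j$ or $u_{j,1-r_j}$. Otherwise flipping both would give a violation at a neighbor of $r$. It therefore reads at least $3m-i$ bits that are check flags or coins with index below $i$, and **at most $i$ other bits**. Similarly, if the coins do not satisfy $\psi$, the run on $(K_\psi,r)$ reads at least $2m$ bits other than move flags. It thus reads at most $m$ move flags.

Call the run on $(\emptyset,r)$ the base run. It must read a flag of each $K_i$, because its output differs from that on $(K_i,r)$. The two runs make the same queries up to and including the first such flag.

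We claim that the $i$th move flag in the base run lies in $K_i$ and precedes any reading of $r_i,\ldots,r_m$. By induction, its first flag in $K_i$ is preceded by $i-1$ move flags from earlier stages. These $i$ flags exhaust the allowance of $i$ other bits, which proves the claim.

For arbitrary $r$, let $p_i=b$ if $z_{i,b}$ is the first flag of $K_i$ in the base run and precedes any reading of $r_i,\ldots,r_m$. Otherwise let $p_i=0$. This is a legal strategy.

Suppose it falsifies a clause $\psi$ at a good $r$. The first $m$ move flags of the base run then avoid $K_\psi$. The run on $(K_\psi,r)$ returns $+1$, so it follows the base run until it reads a flag of $K_\psi$. It thereby reads at least $m+1$ move flags, a contradiction.

Hence at most half of the vectors $r$ are good. Each vector with a violation spoils at most $m+1$ vectors, so violations occur on at least a fraction $\beta$ of them.

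*The polynomial.* Let the coins be fair, and let each flag be 1 with probability $\rho=\beta/(24mM)$, all independently. With $x_S=\prod_{j\in S}x_j$, set
$$f(x)=\sum_\omega\sigma_\omega\rho^{-|S_\omega|}\chi_\omega(r)\,x_{S_\omega},\qquad\Gamma=\sum_\omega\mathbb E\chi_\omega(r).$$
Given $x_{S_\omega}=1$, all other flags are zero with probability at least $1-6m\rho$, independently of the coins. Thus $\mathbb E[Df]$ is within $12mM\rho=\beta/2$ of
$$\Gamma-2\sum_\omega P_r(D\text{ violates requirement }\omega\text{ at }r).$$
The sum is zero for the tree built for a yes-input. It is at least $\beta$ for every tree on a no-input. ∎

**Remark.** [Loff and Milovanov, 2025] proved PSPACE-hardness of the decision-tree depth of a function given by a circuit. Our embedding needs a bounded-degree objective and a gap in its expectation. Obtaining such gaps from interactive proofs follows [Condon et al., 1997].

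### B. Hardness of Approximation

**Theorem 2.** *Given an instance with independent Bernoulli alternatives, a rational $v$, and a positive integer $a$ in unary, it is PSPACE-hard to distinguish $V^*\ge v+1/a$ from $V^*\le v$. The problem is solvable in polynomial space.*

*Proof:* The upper bound was given in Section II. For hardness, take $f=\sum_Sf_Sx_S$ from Lemma 4. Put $n=6m$, $T=3m$ and $A=1+\sum_S|f_S|$.

Let $L$ be six times the number of sets $R\subseteq\{1,\ldots,n\}$ with $|R|\le5$. Partition $\{1,\ldots,L\}$ into six-element sets $\Lambda_R$, with the weights (3) on each. Define
$$\eta=\frac\beta{256A\,(n(L+1))^6},\qquad w_\ell=(-1)^{|R|}\lambda_\ell\sum_{S\supseteq R}f_S\,\eta^{-|S|}\quad(\ell\in\Lambda_R).$$
Then $W\le1+L^5A\eta^{-5}$ is polynomially bounded. Set $\delta=\beta/(32LWT)$ and $\tau_\ell=1-\delta\ell/(L+1)$.

Source $j$ has mean zero if $x_j=0$. If $x_j=1$, its mean takes one of the values
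$$1-\delta\,\frac{t-1/2}{L+1},\qquad1\le t\le L+1,$$
independently of the other sources. Its law is determined by
$$P(\mu_j>\tau_\ell\mid x_j=1)=\eta\,(\ell+\mathbf 1\{j\in R\}),\qquad\ell\in\Lambda_R.$$
These probabilities are nondecreasing in $\ell$ and at most $\eta(L+1)\le1/(12n)$, so they define a distribution.

Compare the means above $\tau_L$ with the smallest positive mean. Their total prior odds are at most $2\eta(L+1)$, and their likelihood ratios are at most $(1-\delta)^{-T}\le2$. Hence $P(\mu_j>\tau_L\mid h)\le1/(3n)$, and the thresholds are admissible. The finalists of Lemma 1 have means in $[1-\delta,1]$. We can therefore take them to be Bernoulli, with fixed value 1.

For $\ell\in\Lambda_R$, we have $P(E_\ell\mid x)=\Phi_R(\ell)$, where
$$\Phi_R(t)=\prod_{j=1}^n\big(1-\eta(t+\mathbf 1\{j\in R\})x_j\big).$$
On $[0,L]$, each factor lies in $[0,1]$ and has slope of magnitude at most $\eta$. So $|\Phi_R^{(6)}|\le(n\eta)^6$, and the interpolation remainder formula gives
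$$\Big|\sum_{\ell\in\Lambda_R}\lambda_\ell\Phi_R(\ell)-\Phi_R(0)\Big|\le(nL\eta)^6.$$
Moreover, $\sum_{R\subseteq S}(-1)^{|R|}\Phi_R(0)=\eta^{|S|}x_S$. Therefore, for every $x$,
$$\Big|\sum_\ell w_\ell P(E_\ell\mid x)-f(x)\Big|\le32A\eta^{-5}(nL\eta)^6\le\frac\beta8.\tag{6}$$

A replication of source $j$ equals $x_j$ with probability at least $1-\delta$. Answering a test's requests with the exact bits gives a decision tree of depth at most $T$, and every such tree arises this way. This replacement changes $U(D)$ by at most $2LWT\delta$. Combining it with (2), (6) and Lemma 1 yields
$$\big|2LW(V^*-v_0)-F^*\big|\le\frac\beta8+4LWT\delta=\frac\beta4.$$
Lemma 4 now proves the theorem with
$$v=v_0+\frac{\Gamma-5\beta/4}{2LW},\qquad a=\Big\lceil\frac{4LW}\beta\Big\rceil,$$
and $a$ is polynomially bounded. ∎

### C. Consequences for Value Function Approximation

Here BPP denotes randomized polynomial time, and MA is the class of problems with short certificates checkable in randomized polynomial time.

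**Corollary 1.** *Suppose that, for every Bernoulli instance $I$ and positive integer $a$, some policy with PCS at least $V^*-1/a$ can be implemented by a Boolean circuit of size polynomial in $|I|+a$. Then $\mathrm{PSPACE}=\mathrm{MA}$, and the polynomial hierarchy collapses. If such a policy is implemented by a single randomized algorithm running in time polynomial in $|I|+a$, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

*Proof:* In Theorem 2, ask for a policy with accuracy $1/(2a)$. Simulate it $O(a^2)$ times, drawing the parameters from the prior each time. Accept if its empirical PCS exceeds $v+1/(4a)$. For a yes-input, the assumed policy has PCS at least $v+1/(2a)$. For a no-input, every policy has PCS at most $v$. Chebyshev's inequality gives bounded error in both cases. Under the first hypothesis the circuit serves as the certificate, and under the second no certificate is needed. ∎

**Remark.** The first statement places no limit on training time. It covers every VFA with polynomially many efficiently computable features and weights of polynomial length, combined with any polynomial-time look-ahead.

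## VI. Conclusion

Under SETH, independence does not lower the leading exponent of exact Bayesian R&S: the $T^{sk}$ cost of backward induction is optimal up to a factor $1-o(1)$ in the exponent. For a growing number of Bernoulli alternatives, inverse-polynomial accuracy is already PSPACE-hard.

Both theorems use the PCS reward and general discrete priors. They do not cover expected opportunity cost or conjugate priors, and Theorem 2 does not exclude efficient algorithms for a fixed accuracy. For $s=2$, Theorem 1 uses two alternatives whose nonzero outcome is large. We do not know whether the exponent $2k$ remains necessary when every outcome is 0 or 1.
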